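\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Proximal gradient flow for strongly convex problems:\\
how the best exponential rate depends on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
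\maketitle

\begin{abstract}
The proximal gradient flow minimizes the sum of a smooth function and a convex regularizer. Unlike the corresponding iteration, it remains stable when the proximal parameter is large. We ask how fast the flow can be made in $\bbR^n$, $n \geq 2$, when the smooth term is strongly convex with condition number $\kappa$. We prove that the best worst-case exponential rate of the distance to the minimizer exceeds $1/2$ by an amount which, up to absolute constant factors, equals
\[
\kappa^{-\frac{n-2}{2(n-1)}} \Big/ \Big( 2 + \frac{\log \kappa}{n-1} \Big).
\]
The excess has order $1/\log\kappa$ in the plane and $\kappa^{-1/4}/\log\kappa$ in $\bbR^3$. It falls to order $\kappa^{-1/2}$ only when $n$ is at least of order $\log\kappa$. The stability guarantee holds for every constant proximal parameter that is at least the reciprocal of the strong convexity modulus, and its proof tracks the volume of a convex body generated by past gradients. The matching obstruction is an explicit problem on the nonnegative orthant that is slow for every choice of the parameter, including time-varying and coordinatewise choices. It follows that dimension-independent certificates, such as the usual tests based on integral quadratic constraints, are conservative in each fixed dimension once $\kappa$ is large.
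\end{abstract}

\section{Introduction}
\label{sec.intro}

Constraints and sparsity penalties in control and estimation lead to objectives of the form $f+g$, where $f$ is smooth and $g$ is convex but not differentiable. The proximal gradient flow solves such problems with a Lipschitz continuous vector field that has a single tuning parameter $\mu>0$. When $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz continuous, a basic design question is which exponential rate can be guaranteed by a good choice of $\mu$.

The flow goes back to the continuous gradient projection method~\cite{ant94,bol03} and its proximal extensions~\cite{abbatt15,botcse18}. Hassan-Moghaddam and Jovanovi\'c~\cite{mogjov21} wrote it as a linear system in feedback with a contraction. For $\mu<2/L_f$, they used integral quadratic constraints (IQCs)~\cite{megran97} to prove global exponential stability with rate $1-\max\{|1-\mu m_f|,|1-\mu L_f|\}$. The largest value of this expression is $2/(\kappa+1)$, where $\kappa = L_f/m_f$, and it is described in~\cite[Remark~2]{mogjov21} as the best achievable rate. Later work shows that larger values of $\mu$ do much better. For quadratic $f$ and $\mu>1/m_f$, the flow contracts at rate $1$ in a weighted norm~\cite{davcengokrusbul23}. For general $f$ and $\mu \geq 1/m_f$, a result of Gokhale, Davydov, and Bullo~\cite[Theorem~9]{gokdavbul24} implies that the objective error decays at rate $1$ from feasible initial conditions, so that the distance to the minimizer decays at rate $1/2$. These results leave a gap between $1/2$ and $1$.

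The standard tools for closing such gaps do not see the dimension. IQC tests~\cite{lesrecpac16,mogjov21} and performance estimation problems~\cite{tayhengli18} reduce to matrix inequalities that are the same for every $n$. Recent exact rates for momentum methods are also worst cases over all dimensions, and they are obtained from self-similar trajectories made of rotating components~\cite{pokste26,pastak26}. On the other hand, Kharitenko~\cite{kha26} has shown that a Lur'e system with a slope-restricted nonlinearity can be robustly stable even though the O'Shea-Zames-Falb multiplier test fails. It is therefore natural to ask how much a dimension-independent analysis loses.

We show that, for every $n\geq2$, the best worst-case rate of the proximal gradient flow tends to $1/2$ as $\kappa\to\infty$. We also determine the excess over $1/2$ up to absolute constant factors, jointly in $n$ and $\kappa$. Each dimension has its own power of $\kappa$, and in the plane the excess is logarithmic. The guarantee holds for all $\mu\geq1/m_f$. The examples use only nonnegativity constraints, and a single example covers all schedules of $\mu$. We are not aware of an earlier dimension-dependent rate for this flow.

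Two ingredients of the stability proof have precedents. The monotone dual objective in Lemma~\ref{lem.traj} reflects the duality between conditional gradient and mirror descent methods~\cite{bac15}, and decay at unit rate is familiar from best response dynamics~\cite{hofsor06}. The size of a set generated by a trajectory serves as a potential in length bounds for steepest descent curves~\cite{manpuc91}, and determinants play a similar role in online learning~\cite{abbpalsze11}. Our contributions are a two-time inequality for the flow, the volume recursion that converts it into a rate, and the matching construction.

Section~\ref{sec.setup} defines the worst-case rate and collects preliminary facts. Section~\ref{sec.stability} proves the stability guarantee. Section~\ref{sec.slow} constructs the slow trajectories and combines the two bounds, and Section~\ref{sec.conclusion} discusses what remains open.

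\section{Problem formulation and background}
\label{sec.setup}

We study the problem
\begin{equation}
\minimize_{x \,\in\, \bbR^n} ~~ f(x) + g(x)
\label{eq.main}
\end{equation}
and the proximal gradient flow
\begin{equation}
\dot{x} \;=\; -x + \prox_{\mu g}(x - \mu \nabla f(x)),
\label{eq.flow}
\end{equation}
where $\prox_{\mu g}(v) := \argmin_u \, ( \mu g(u) + \frac12 \norm{u-v}^2 )$. Throughout, $\norm{\cdot}$ is the Euclidean norm and $\log$ is the natural logarithm.

\begin{assumption}
\label{as.main}
The function $f\colon \bbR^n\to\bbR$ is $m_f$-strongly convex and has an $L_f$-Lipschitz continuous gradient, where $0<m_f\leq L_f$. The function $g\colon\bbR^n\to\bbR\cup\{+\infty\}$ is proper, closed, and convex.
\end{assumption}

Under this assumption, the vector field in~\eqref{eq.flow} is globally Lipschitz continuous. Its only equilibrium is the minimizer $x^\star$ of~\eqref{eq.main}.

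\subsection{Worst-case exponential rate}

The equilibrium is globally $\rho$-exponentially stable if there is $c>0$ such that all solutions of~\eqref{eq.flow} satisfy
\begin{equation}
\norm{x(t)-x^\star} \;\leq\; c \, \mre^{-\rho t} \, \norm{x(0)-x^\star},
\qquad t \geq 0.
\label{eq.ges}
\end{equation}
For given $m_f$ and $L_f$, let $\rho_n(\mu)$ be the supremum of the numbers $\rho$ for which this property holds for every problem in $\bbR^n$ that satisfies Assumption~\ref{as.main}. The constant $c$ may depend on the problem. Our bounds are expressed through $\kappa := L_f/m_f$ and, for $n \geq 2$,
\begin{equation}
\omega \;:=\; \frac{\log\kappa}{n-1},
\qquad
\Delta_n \;:=\; \frac{\kappa^{-\frac{n-2}{2(n-1)}}}{2+\omega}
\;=\; \frac{1}{\sqrt{\kappa}} \, \frac{\mre^{\omega/2}}{2+\omega}
\;\geq\; \frac{1}{2\sqrt{\kappa}}.
\label{eq.Delta}
\end{equation}

\subsection{Convex functions and their conjugates}

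Assumption~\ref{as.main} implies that, for all $x$ and $\hat{x}$~\cite{nes04},
\begin{equation}
f(\hat{x}) - f(x) - \inner{\nabla f(x)}{\hat{x}-x}
\;\geq\;
\max\Big\{ \frac{m_f}{2}\norm{\hat{x}-x}^2, \;
\frac{1}{2L_f}\norm{\nabla f(\hat{x})-\nabla f(x)}^2 \Big\}.
\label{eq.breg}
\end{equation}
Let $\tilde{g} := g+\frac12\norm{\cdot}^2$. The conjugate $\tilde{g}^*(v) := \sup_u \, (\inner{v}{u}-\tilde{g}(u))$ is continuously differentiable. The supremum is attained at $u = \nabla\tilde{g}^*(v) = \prox_g(v)$, and $v-u\in\partial g(u)$; see~\cite{parboy13}.

\subsection{Volume of symmetric convex bodies}

The following elementary fact brings the dimension into the stability analysis.

\begin{lemma}
\label{lem.vol}
Let $K\subseteq K'$ be origin-symmetric compact convex subsets of $\bbR^n$ with nonempty interior. If $|\inner{z}{w}|\leq\beta$ for all $z\in K$, then
\[
|\inner{z'}{w}| \;\leq\; n \beta \, \frac{\vol K'}{\vol K}
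\qquad \text{for all } z'\in K'.
\]
\end{lemma}

\begin{proof}
We may assume that $\norm{w}=1$. Let $A$ be the $(n-1)$-dimensional volume of $K\cap w^\perp$. By symmetry and the Brunn-Minkowski inequality~\cite{sch14}, no parallel section of $K$ is larger, so $\vol K\leq2\beta A$. The set $K'$ contains the two cones with base $K\cap w^\perp$ and apexes $\pm z'$. Hence $\vol K'\geq 2A\,|\inner{z'}{w}|/n$.
\end{proof}

\section{Exponential stability in fixed dimension}
\label{sec.stability}

In this section $\mu\geq1/m_f$. We first derive inequalities that hold in all dimensions, and we then combine them with Lemma~\ref{lem.vol}.

Translate the coordinates so that $x^\star=0$, and replace $f$ and $g$ with
\[
\mu \, \big(f(x)-f(0)-\inner{\nabla f(0)}{x}\big)
\qquad\text{and}\qquad
\mu \, \big(g(x)-g(0)+\inner{\nabla f(0)}{x}\big).
\]
With proximal parameter $1$, the new functions generate the same flow. Both are nonnegative and vanish at the origin, and the constants of the new $f$ are $m := \mu m_f\geq1$ and $L := \kappa m$. We keep this normalization throughout the section.

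\subsection{Inequalities along trajectories}

Since $m\geq1$, the function $\tilde{f} := f-\frac12\norm{\cdot}^2$ is convex. Along a solution, define
\[
V := f(x), \qquad
y := \nabla f(x), \qquad
v := x-y = -\nabla\tilde{f}(x), \qquad
u := \prox_g(v),
\]
so that $\dot{x}=u-x$. We also introduce
\[
D_f := -\inner{v}{x}-\tilde{f}(x), \qquad
D_g := \tilde{g}^*(v), \qquad
D := D_f+D_g, \qquad
\eps := \max\{D, \tfrac12\norm{x}^2\}.
\]
Here $D_f=\tilde{f}^*(-v)$, so $D$ is the Fenchel dual objective of the splitting $\tilde{f}+\tilde{g}$.

\begin{lemma}
\label{lem.traj}
Let Assumption~\ref{as.main} hold and let $\mu\geq1/m_f$. Then $\eps$ is nonincreasing along every solution, and
\begin{subequations}
\begin{gather}
m\norm{x}^2 \leq 4\eps, \qquad
\norm{y}^2 \leq 4L\eps, \qquad
V \leq \inner{y}{x} \leq 4\sqrt{\kappa}\,\eps,
\label{eq.size}\\
\dot{V} \;\leq\; -V-\tfrac12\,\eps,
\label{eq.decay}\\
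|\inner{y(s)}{x(t)}-V(t)| \;\leq\; 4\,\eps(s)
\qquad \text{for all } t\geq s\geq0.
\label{eq.twotime}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Convexity of $\tilde{f}$ and $\tilde{f}(0)=0$ give $D_f\geq0$. From $v-u\in\partial g(u)$ and $g(0)=0$ we obtain $\inner{v-u}{u}\geq g(u)$, and thus
\begin{equation}
D \;\geq\; D_g \;=\; \inner{v}{u}-\tilde{g}(u) \;\geq\; \tfrac12\norm{u}^2.
\label{eq.Du}
\end{equation}
The functions $v$ and $D$ are locally Lipschitz continuous in time. Almost everywhere, $\dot{D}_f=-\inner{\dot{v}}{x}$ and $\dot{D}_g=\inner{\dot{v}}{u}$. Therefore $\dot{D}=\inner{\dot{v}}{\dot{x}}\leq0$, because $\nabla\tilde{f}$ is monotone. For $t\geq s$, the point
\[
x(t) \;=\; \mre^{s-t}x(s)+\int_s^t\mre^{\tau-t}u(\tau)\,\mrd\tau
\]
is a weighted average of vectors whose norms are at most $\sqrt{2\eps(s)}$, by~\eqref{eq.Du}. This proves that $\eps(t)\leq\eps(s)$.

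Next, $\inner{y}{x}-V=D_f+\frac12\norm{x}^2$ lies in $[0,2\eps]$. Inequality~\eqref{eq.breg} with $\hat{x}=0$ gives the first two bounds in~\eqref{eq.size}, and the Cauchy-Schwarz inequality gives the last one.

By the definitions of $D_f$ and $D_g$,
\begin{equation}
\frac{\mrd}{\mrd t}\,\tilde{f}(x)
\;=\; \inner{v}{x}-\inner{v}{u}
\;=\; -\tilde{f}(x)-D-\tilde{g}(u).
\label{eq.ftilde}
\end{equation}
Since $V=\tilde{f}(x)+\frac12\norm{x}^2$ and $\tilde{g}(u)\geq\frac12\norm{u}^2$, it follows that
\[
\dot{V}+V \;=\; -D-\tilde{g}(u)+\inner{x}{u}-\tfrac12\norm{x}^2
\;\leq\; -\big(D+\tfrac12\norm{x-u}^2\big).
\]
Moreover, $\frac12\norm{x}^2\leq\norm{u}^2+\norm{x-u}^2\leq 2D+\norm{x-u}^2$. Hence $\eps\leq2D+\norm{x-u}^2$, which proves~\eqref{eq.decay}.

Finally, fix $s$ and let $\phi(t) := -\inner{v(s)}{x(t)}-\tilde{f}(x(t))$. Convexity of $\tilde{f}$ gives $\phi(t)\leq\phi(s)=D_f(s)$. Identity~\eqref{eq.ftilde} and the definition of $\tilde{g}^*$ give
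\[
\dot{\phi}(t)+\phi(t)
\;=\; D(t)+\tilde{g}(u(t))-\inner{v(s)}{u(t)}
\;\geq\; -D_g(s).
\]
As $\phi(s)\geq0$, we conclude that $\phi(t)\geq-D_g(s)$ for $t\geq s$. In the identity
\[
\inner{y(s)}{x(t)}-V(t) \;=\; \phi(t)+\inner{x(s)}{x(t)}-\tfrac12\norm{x(t)}^2,
\]
the three terms on the right are thus bounded in absolute value by $\eps(s)$, $2\eps(s)$, and $\eps(s)$. This proves~\eqref{eq.twotime}.
\end{proof}

\begin{remark}
Inequalities~\eqref{eq.size} and~\eqref{eq.decay} alone give~\eqref{eq.ges} with $\rho=\frac12+\frac{1}{16\sqrt{\kappa}}$ and $c=\sqrt{\kappa}$. To do better, note that a slow trajectory must keep $\eps/V$ small most of the time. By~\eqref{eq.twotime}, the increments of $x/V$ are then nearly orthogonal to the preceding gradients. At the same time, the current gradient has inner product at least $1$ with $x/V$. The gradients must therefore keep finding new directions, and $\bbR^n$ has limited room for them.
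\end{remark}

\subsection{A volume recursion}

Consider a solution with $x(0)\neq0$. By uniqueness it never reaches the origin, so $V$ and $\eps$ are positive. Let $V_k := V(k)$ for integers $k\geq0$. For $k\geq1$, let
\[
\eps_k := \eps(k), \qquad y^k := y(k), \qquad \xi^k := x(k)/V_k,
\]
and adopt the conventions $\eps_0 := \eps_1$ and $\xi^0 := 0$. By~\eqref{eq.decay}, $V_{k+1}\leq V_k/\mre$. Let $K_0$ be the closed ball of radius $2\sqrt{m/\eps_0}$ centered at the origin, and define, for $k \geq 0$,
\begin{equation}
K_k := \conv\big(K_0\cup\{\pm y^i/\eps_i : 1\leq i\leq k\}\big),
\qquad
Z_k := \frac{1}{\eps_k\vol K_k},
\qquad
a_k := \frac{\eps_k}{V_{k+1}}.
\label{eq.KZa}
\end{equation}

\begin{lemma}
\label{lem.rec}
Let Assumption~\ref{as.main} hold and let $\mu\geq1/m_f$. For every integer $k\geq1$ and every real $q\geq0$,
\begin{subequations}
\begin{align}
Z_k &\;\geq\; \kappa^{-n/2} \, (\eps_k/\eps_0)^{n/2-1} \, Z_0,
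\label{eq.Zlow}\\
Z_k &\;\leq\; 16n\sum_{j=0}^{k-1} \big(64\kappa \, a_j a_k \, \mre^{j-k}\big)^q \, a_j Z_j.
\label{eq.Zup}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
By~\eqref{eq.size} and the monotonicity of $\eps$, the set $K_k$ lies in the ball of radius $2\sqrt{L/\eps_k}$. Hence $\vol K_k/\vol K_0\leq(\kappa\eps_0/\eps_k)^{n/2}$, which is~\eqref{eq.Zlow}.

For $j\geq0$, let $w^j := \xi^{j+1}-\xi^j$. We claim that
\begin{equation}
|\inner{z}{w^j}| \;\leq\; 8/V_{j+1}
\qquad\text{for all } z\in K_j.
\label{eq.slab}
\end{equation}
It suffices to check the points that generate $K_j$. If $z\in K_0$, then~\eqref{eq.size} gives $|\inner{z}{x(l)}|\leq4$ for all $l\geq1$, and~\eqref{eq.slab} follows. If $1\leq i\leq j$, then~\eqref{eq.twotime} gives $|\inner{y^i}{\xi^l}-1|\leq4\eps_i/V_l$ for $l=j$ and $l=j+1$. Subtraction yields~\eqref{eq.slab} for $z=\pm y^i/\eps_i$.

For $j<k$, apply Lemma~\ref{lem.vol} to $K_j\subseteq K_k$ and $z'=y^k/\eps_k$ to obtain
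\begin{equation}
\inner{y^k}{w^j}
\;\leq\; \frac{8n \, \eps_k\vol K_k}{V_{j+1}\vol K_j}
\;=\; 8n \, \frac{a_jZ_j}{Z_k}.
\label{eq.incr}
\end{equation}
We have $\inner{y^k}{\xi^0}=0$ and $\inner{y^k}{\xi^k}\geq1$. Let $i<k$ be the largest index for which $\inner{y^k}{\xi^i}\leq1/2$. Summation of~\eqref{eq.incr} over $i\leq j<k$ gives
\begin{equation}
Z_k \;\leq\; 16n\sum_{j=i}^{k-1}a_jZ_j.
\label{eq.window}
\end{equation}
For each $j$ in this sum, the choice of $i$ and~\eqref{eq.size} imply
\[
1 \;\leq\; 4\,\inner{y^k}{\xi^{j+1}}^2
\;\leq\; 64\kappa \, \frac{\eps_{j+1}\eps_k}{V_{j+1}^2}
\;\leq\; 64\kappa \, a_ja_k \, \frac{V_{k+1}}{V_{j+1}}
\;\leq\; 64\kappa \, a_ja_k \, \mre^{j-k}.
\]
We may therefore multiply each term in~\eqref{eq.window} by the $q$th power of the last expression. Adding the nonnegative terms with $j<i$ proves~\eqref{eq.Zup}.
\end{proof}

If the numbers $a_k$ were too small on average,~\eqref{eq.Zup} would force $Z_k$ to decay faster than~\eqref{eq.Zlow} permits. The next theorem quantifies this.

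\begin{theorem}
\label{thm.stab}
Let Assumption~\ref{as.main} hold, let $n\geq2$, and let $\mu\geq1/m_f$. Then the solutions of~\eqref{eq.flow} satisfy~\eqref{eq.ges} with
\[
\rho \;=\; \frac12+\frac{\Delta_n}{4100}
\]
and with a constant $c$ that depends only on $n$ and $\kappa$.
\end{theorem}

\begin{proof}
We may assume that $x(0) \neq 0$. Below, $C$ denotes positive constants that depend only on $n$ and $\kappa$. The decay of $V$ in excess of unit rate is measured by
\[
\Gamma_k \;:=\; \log(V_0/V_k)-k.
\]
This sequence is nondecreasing with $\Gamma_0=0$, and we set $\Gamma_{-1} := 0$. Integration of~\eqref{eq.decay} over $[k-1,k]$, together with the monotonicity of $\eps$, gives
\begin{equation}
\eps_k \;\leq\; \frac{2}{\mre-1}\,(V_{k-1}-\mre V_k), \qquad k\geq1.
\label{eq.epsV}
\end{equation}
Since $V_k\geq\mre V_{k+1}$ and $2\mre^2/(\mre-1)<9$, we obtain
\begin{equation}
a_k \;\leq\; 9\,\big(\mre^{\Gamma_{k+1}-\Gamma_{k-1}}-1\big).
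\label{eq.aGamma}
\end{equation}
This also holds for $k=0$, by~\eqref{eq.epsV} with $k=1$ and $a_0=\eps_1/V_1$.

Choose
\[
\theta := \frac{1}{2+\omega}, \qquad
N := \frac{n-1}{1-\theta}, \qquad
q := \frac{N-1}{2}, \qquad
\lambda := \big(16n\,(64\kappa)^q\big)^{1/N},
\]
and let $q_0 := n/2-1$. Then $N\geq1$, $\lambda\geq1$, $0\leq q_0\leq N$, and $q-q_0=\theta N/2$. Define
\[
U_k \;:=\; \sum_{j=0}^{k}a_j^{q+1}\,\mre^{qj}\,Z_j.
\]
Multiplication of~\eqref{eq.Zup} by $a_k^{q+1}\mre^{qk}$ gives $U_k-U_{k-1}\leq(\lambda a_k)^NU_{k-1}$. Thus $U_k\leq(1+\lambda a_k)^NU_{k-1}$ for $k \geq 1$. We also have $U_0\leq(1+\lambda a_0)^NZ_0$, because $q+1\leq N$. Bernoulli's inequality and~\eqref{eq.aGamma} show that $1+\lambda a_k\leq\mre^{9\lambda(\Gamma_{k+1}-\Gamma_{k-1})}$. The exponents telescope, and so
\begin{equation}
U_k \;\leq\; Z_0 \, \mre^{18N\lambda\,\Gamma_{k+1}}.
\label{eq.Uup}
\end{equation}

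For a bound in the other direction, let $k\geq1$. By~\eqref{eq.size}, $\eps_k\geq V_k/(4\sqrt{\kappa})$, and in particular $a_k\geq1/(4\sqrt{\kappa})$. By~\eqref{eq.epsV}, $\eps_0\leq2V_0$. Inequality~\eqref{eq.Zlow} now yields
\begin{equation}
U_k \;\geq\; a_k^{q+1}\,\mre^{qk}Z_k
\;\geq\; \frac{Z_0}{C}\,\mre^{qk}\Big(\frac{V_k}{V_0}\Big)^{q_0}
\;=\; \frac{Z_0}{C}\,\mre^{(q-q_0)k-q_0\Gamma_k}.
\label{eq.Ulow}
\end{equation}
Comparison of~\eqref{eq.Uup} and~\eqref{eq.Ulow} gives $\theta Nk/2\leq19N\lambda\,\Gamma_{k+1}+C$, and therefore
\begin{equation}
\Gamma_{k+1} \;\geq\; \frac{\theta}{38\lambda}\,k-C.
\label{eq.Gamma}
\end{equation}

It remains to estimate $\lambda$. We have $(2n)^{1/N}\leq(2n)^{1/(n-1)}\leq4$ and $\theta\omega\leq1$, so
\[
\lambda \;=\; 8\,(2n)^{1/N}\sqrt{\kappa}\;\mre^{-(1-\theta)\omega/2}
\;\leq\; 32\sqrt{\mre}\,\sqrt{\kappa}\;\mre^{-\omega/2}
\;\leq\; 53\,\theta/\Delta_n.
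\]
The coefficient of $k$ in~\eqref{eq.Gamma} is thus at least $\Delta_n/2050$. Since $V$ is nonincreasing, $V(t)\leq C\mre^{-(1+\Delta_n/2050)t}\,V(0)$ for all $t\geq0$. The result follows from $\frac m2\norm{x}^2\leq V\leq\frac L2\norm{x}^2$.
\end{proof}

\section{Slow trajectories on the nonnegative orthant}
\label{sec.slow}

We now drop the normalization of Section~\ref{sec.stability} and let $g$ be the indicator function of the nonnegative orthant. We allow each coordinate to have its own time-varying parameter $\mu_i(t)>0$,
\begin{equation}
\dot{x}_i \;=\; -x_i+\max\{0, \; x_i-\mu_i(t)\,\partial_if(x)\},
\qquad i=1,\ldots,n.
\label{eq.orthant}
\end{equation}
Solutions are locally absolutely continuous curves on $[0,\infty)$, and the choice $\mu_i\equiv\mu$ gives~\eqref{eq.flow}. We use only two consequences of~\eqref{eq.orthant}: no coordinate decays faster than $\mre^{-t}$, and $x_i$ does not decrease while $\partial_if(x)\leq0$.

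\subsection{Construction of the objective function}

Let $n\geq2$ and $r\in(0,1/2]$. The indices of the coordinates $x_j$ and of the unit vectors $e_j$ are read modulo $n$, while exponents are not reduced. Set
\[
\ell := r^{1-n}, \qquad \delta := r^{n-2} = \frac{1}{\ell r},
\]
and, for $j\in\bbZ$,
\begin{equation}
b_j \;:=\; \sum_{i=j+1}^{j+n}r^{i-1}e_i,
\qquad
p_j \;:=\; \ell r^je_j-b_j.
\label{eq.slopes}
\end{equation}
These vectors satisfy $p_{j+n}=r^np_j$ and, componentwise, $b_j\geq b_{j+1}\geq0$. Define
\begin{equation}
h(x) \;:=\; \sup_{\alpha} \; \sum_{j\in\bbZ}
\Big(\alpha_j\inner{p_j}{x}-r^{2j}\big(\alpha_j+\tfrac12\alpha_j^2\big)\Big),
\label{eq.h}
\end{equation}
where $\alpha$ ranges over finitely supported nonnegative sequences with $\sum_j\alpha_j\leq1$. This is a smoothed maximum of affine functions, and our objective will be $f=m_f(\frac12\norm{\cdot}^2+h)$.

The mechanism is as follows. While the $k$th affine function dominates, it drives $x_k$ down and keeps the other coordinates from falling below the levels in $b_k$. Its value has to drop by a factor of about $r^2$ before the next affine function takes over, which requires about $2\log(1/r)$ units of time. The highest level then drops only by the factor $r$. This ratio produces the rate $1/2$.

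To make this precise, we use the auxiliary function
\[
\varphi(x) \;:=\; \sup_{j\in\bbZ} \, \big(\inner{p_j}{x}-2r^{2j}\big).
\]
The terms in this supremum tend to $0$ as $j\to\infty$ and to $-\infty$ as $j\to-\infty$. Thus $\varphi$ is nonnegative, finite, and convex, and hence continuous. The supremum is attained whenever it is positive.

\begin{lemma}
\label{lem.h}
The function $h$ is convex, $h\geq h(0)=0$, and $h$ has a $16\ell^2$-Lipschitz continuous gradient. For each $x$, the supremum in~\eqref{eq.h} is attained at a sequence $\alpha$ such that $\nabla h(x)=\sum_j\alpha_jp_j$ and
\begin{subequations}
\begin{align}
\alpha_j>0 \quad&\Longrightarrow\quad \inner{p_j}{x}>r^{2j}+\varphi(x),
\label{eq.active}\\
\varphi(x)>0 \quad&\Longrightarrow\quad \textstyle\sum_j\alpha_j=1.
\label{eq.sum}
\end{align}
\end{subequations}
\end{lemma}

The proof is given in Appendix~\ref{sec.app}.

\subsection{Lower bound on the distance to the minimizer}

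Let $\mathbf{1}$ denote the vector of all ones.

\begin{lemma}
\label{lem.slow}
Let $x\colon[0,\infty)\to\bbR^n$ be locally absolutely continuous with $x(0)=\mathbf{1}$. Suppose that, for every $i$ and almost every $t$,
\begin{equation}
\dot{x}_i\geq-x_i,
\qquad\text{and}\qquad
\dot{x}_i\geq0 ~\text{ whenever }~ x_i+\partial_ih(x)\leq0.
\label{eq.rules}
\end{equation}
Then, for all $t\geq0$,
\[
\norm{x(t)} \;\geq\; \mre^{-(1+\eta)t/2},
\qquad
\eta \;:=\; \frac{\log(1+7\delta)}{\log(1/r)}.
\]
\end{lemma}

\begin{proof}
Each function $\mre^tx_i(t)$ is nondecreasing, so $x_i(t)\geq\mre^{-t}>0$. This proves the claim when $\eta\geq1$, and we assume from now on that $\eta<1$. For $k\geq0$, let
\[
M_k(t) \;:=\; \sup_{j\geq k} \, \ell r^jx_j(t) \;=\; \max_{k\leq j<k+n}\ell r^jx_j(t).
\]
Then $M_k$ is continuous, $\mre^tM_k(t)$ is nondecreasing, and $M_{k+1}\leq M_k$. Define $t_0 := 0$ and, for $k\geq1$,
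\[
t_k \;:=\; \inf\{t\geq0 : \varphi(x(t))\leq M_k(t)\} \;\in\; [0,\infty].
\]
These times form a nondecreasing sequence.

\emph{Step 1: each coordinate waits for its turn.} We show that, for $k\geq1$,
\begin{equation}
x_k(t) \;\geq\; r^{k-1} \qquad\text{for all finite } t\leq t_k.
\label{eq.floor}
\end{equation}
Consider a time $t<t_k$ at which $x_k\leq r^{k-1}$, and let $\alpha$ be as in Lemma~\ref{lem.h}. Since $\varphi(x)>M_k>0$, the weights $\alpha_j$ sum to one. For $j\geq k$, we have $\inner{p_j}{x}\leq M_k<\varphi(x)$, so $\alpha_j=0$ by~\eqref{eq.active}. For $j\leq k-n$ with $j\equiv k \pmod n$, we have
\[
\inner{p_j}{x} \;\leq\; \ell r^jr^{k-1} \;=\; r^{j+k-n} \;\leq\; r^{2j},
\]
so again $\alpha_j=0$. Every remaining index satisfies $j<k$ and $j\not\equiv k \pmod n$, and therefore
\[
\inner{p_j}{e_k} \;=\; -\inner{b_j}{e_k} \;\leq\; -\inner{b_{k-1}}{e_k} \;=\; -r^{k-1}.
\]
It follows that $x_k+\partial_kh(x)\leq0$, so $\dot{x}_k\geq0$ at almost every such time. As $x_k(0)\geq r^{k-1}$, this proves~\eqref{eq.floor}.

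\emph{Step 2: little is lost when the turn passes on.} We show that, for $k\geq0$ with $t_{k+1}<\infty$,
\begin{equation}
M_k(t_{k+1}) \;\leq\; (1+7\delta)\,M_{k+1}(t_{k+1}).
\label{eq.handover}
\end{equation}
Evaluate all quantities at $t_{k+1}$, and write $M := M_{k+1}$ and $\sigma := \inner{b_k}{x}$. Continuity gives $\varphi(x)\leq M$, and~\eqref{eq.floor} gives $M\geq\ell r^{2k+1}=r^{2k}/\delta$. Hence
\begin{equation}
\ell r^kx_k \;=\; \inner{p_k}{x}+\sigma
\;\leq\; \varphi(x)+2r^{2k}+\sigma
\;\leq\; (1+2\delta)M+\sigma.
\label{eq.lead}
\end{equation}
Since $M_k=\max\{\ell r^kx_k,M\}$, it remains to prove that $\sigma\leq5\delta M$. By~\eqref{eq.slopes},
\begin{equation}
\sigma \;=\; \delta\sum_{i=k+1}^{k+n}\ell r^ix_i.
\label{eq.sigma}
\end{equation}
Thus $\sigma\leq n\delta M$, which suffices for $n\leq5$. For larger $n$, we use $p_i=r^np_{i-n}$ and $b_i\leq b_k$ to obtain, for $i>k$,
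\[
\ell r^ix_i \;=\; r^n\inner{p_{i-n}}{x}+\inner{b_i}{x}
\;\leq\; r^nM+2r^{2i-n}+\sigma
\;\leq\; \big(r^n+2r^{2(i-k-1)}\big)M+\sigma.
\]
The last step uses $r^{2i-n}=r^{2(i-k-1)}\,\ell r^{2k+1}$. Substitution into~\eqref{eq.sigma} gives
\[
\sigma \;\leq\; \Big(nr^n+\frac{2}{1-r^2}\Big)\,\delta M+n\delta\sigma.
\]
For $n\geq6$ and $r\leq1/2$, the expression in parentheses is at most $3$, and $n\delta\leq3/8$. Therefore $\sigma\leq5\delta M$, and~\eqref{eq.handover} follows from~\eqref{eq.lead}.

\emph{Step 3: conclusion.} We have $M_0(0)=\ell$. By~\eqref{eq.handover} and the monotonicity of $\mre^tM_k(t)$, induction gives $\mre^tM_k(t)\geq\ell\,(1+7\delta)^{-k}$ for $t\geq t_k$. Since $M_k\leq\ell r^k\norm{x}$ and $1+7\delta=r^{-\eta}$, we obtain
\begin{equation}
r^{(1-\eta)k}\,\norm{x(t)} \;\geq\; \mre^{-t}
\qquad\text{for all } t\geq t_k.
\label{eq.chain}
\end{equation}
Fix $t\geq0$. Because $\eta<1$, inequality~\eqref{eq.chain} can hold for only finitely many $k$, so there is a largest $k$ with $t_k\leq t$. Then $t<t_{k+1}$, and~\eqref{eq.floor} gives $\norm{x(t)}\geq r^k$. Combining this with~\eqref{eq.chain} yields $\norm{x(t)}^{2-\eta}\geq\mre^{-t}$. The claim follows because $1/(2-\eta)\leq(1+\eta)/2$ for $\eta\in[0,1]$.
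\end{proof}

\begin{theorem}
\label{thm.slow}
Let $n\geq2$ and $0<m_f\leq L_f$, and let $g$ be the indicator function of the nonnegative orthant in $\bbR^n$. There is a function $f$ that satisfies Assumption~\ref{as.main}, with $x^\star=0$, such that the following holds. For every choice of positive functions $\mu_i$, every solution of~\eqref{eq.orthant} with $x(0)=\mathbf{1}$ satisfies
\[
\norm{x(t)-x^\star} \;\geq\; \mre^{-(1/2\,+\,210\,\Delta_n)\,t},
\qquad t\geq0.
\]
In particular, this bound holds for~\eqref{eq.flow} with every $\mu>0$.
\end{theorem}

\begin{proof}
If $\kappa<625$, then $\Delta_n\geq1/50$ by~\eqref{eq.Delta}. In this case we take $f=\frac{m_f}{2}\norm{\cdot}^2$, and the bound $x_i(t)\geq\mre^{-t}$ suffices. Let $\kappa\geq625$ and $\bar{\ell} := \sqrt{\kappa}/5$, so that $\bar{\ell}\geq\kappa^{1/4}\geq5$ and $1+16\bar{\ell}^{\,2}\leq\kappa$. If $h$ is constructed with $\ell\leq\bar{\ell}$, then Lemma~\ref{lem.h} shows that $f := m_f(\frac12\norm{\cdot}^2+h)$ satisfies Assumption~\ref{as.main} with $x^\star=0$. The solutions of~\eqref{eq.orthant} then satisfy~\eqref{eq.rules}. By Lemma~\ref{lem.slow}, it is enough to arrange that $\eta\leq420\,\Delta_n$.

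Suppose first that $\bar{\ell}\geq2^{n-1}$, and take $r := \bar{\ell}^{\,-1/(n-1)}\leq1/2$. Then $\ell=\bar{\ell}$ and $\delta\leq5\kappa^{-\frac{n-2}{2(n-1)}}$. Moreover, $\log(1/r)\geq\max\{\log2,\,\omega/4\}\geq(2+\omega)/7$. Hence
\[
\eta \;\leq\; \frac{7\delta}{\log(1/r)} \;\leq\; 245\,\Delta_n.
\]

Otherwise, choose the integer $d$ with $2^{d-1}\leq\bar{\ell}<2^d$, so that $2\leq d<n$. Construct $h$ in dimension $d$ with $r=1/2$, and regard it as a function of the first $d$ coordinates of $x\in\bbR^n$. Lemma~\ref{lem.slow} applies to these coordinates, with $\ell=2^{d-1}\leq\bar{\ell}$ and $\delta=2^{2-d}\leq20/\sqrt{\kappa}\leq40\,\Delta_n$. Thus $\eta\leq280\,\Delta_n/\log2\leq420\,\Delta_n$.
\end{proof}

\begin{remark}
For constant $\mu$, the same trajectory occurs with $\ell_1$ regularization. Let $g=\gamma\norm{\cdot}_1$ and replace $f$ with $f-\gamma\inner{\mathbf{1}}{\cdot}$. The minimizer is still $0$, and the vector field is unchanged wherever all components of $x-\mu\nabla f(x)$, formed with the original $f$, are at least $-2\mu\gamma$. The trajectory in Theorem~\ref{thm.slow} is bounded, because $f$ is nonincreasing along it. It therefore stays in this region when $\gamma$ is large enough.
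\end{remark}

\begin{remark}
The function $f$ in Theorem~\ref{thm.slow} is only claimed to have a Lipschitz continuous gradient. Mollification preserves Assumption~\ref{as.main} and approximates $\nabla f$ uniformly. For constant $\mu$, it thus approximates the minimizer and the trajectory on every finite time interval. Consequently, even over infinitely differentiable $f$, estimate~\eqref{eq.ges} cannot hold with $\rho>\frac12+210\,\Delta_n$ and a problem-independent constant $c$.
\end{remark}

\subsection{The best achievable rate}

Theorems~\ref{thm.stab} and~\ref{thm.slow} together give the following characterization.

\begin{corollary}
\label{cor.main}
For all $n\geq2$ and $0<m_f\leq L_f$,
\[
\frac12+\frac{\Delta_n}{4100}
\;\leq\; \inf_{\mu\,\geq\,1/m_f}\rho_n(\mu)
\;\leq\; \sup_{\mu\,>\,0}\,\rho_n(\mu)
\;\leq\; \frac12+210\,\Delta_n.
\]
\end{corollary}

\begin{remark}
Since $\Delta_n\to1/(2\sqrt{\kappa})$ as $n\to\infty$, an argument that certifies the same rate in all dimensions cannot certify more than $\frac12+105/\sqrt{\kappa}$. This applies to every IQC test that reduces to conditions independent of $n$, whichever multipliers it uses. For fixed $n$, on the other hand, $\sqrt{\kappa}\,\Delta_n=\mre^{\omega/2}/(2+\omega)$ tends to infinity with $\kappa$. Such tests therefore underestimate the excess over $1/2$ by an unbounded factor. The same formula shows that the excess is of order $\kappa^{-1/2}$ exactly when $\omega$ stays bounded, that is, when $n$ is at least of order $\log\kappa$.
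\end{remark}

\begin{remark}
The restriction $n\geq2$ is necessary. Let $n=1$ and $\mu\geq1/m_f$. In the notation of Section~\ref{sec.stability}, we have $xv\leq0$. Since $\prox_g$ is nondecreasing and fixes the origin, we also have $xu\leq0$. Thus $|x(t)|\leq\mre^{-t}|x(0)|$, with equality when $g$ is the indicator function of $\{0\}$. Hence $\rho_1(\mu)=1$ for every $\kappa$.
\end{remark}

\begin{remark}
In~\cite{mogjov21}, the same IQC is used for~\eqref{eq.flow} and for the Douglas-Rachford dynamics $\dot{z}=-z+R_{\mu g}R_{\mu f}(z)$, where $R_{\mu f} := 2\,\prox_{\mu f}-I$ and $R_{\mu g} := 2\,\prox_{\mu g}-I$. For the latter, the dimension plays no role. Giselsson and Boyd~\cite{gisboy17} showed that the largest Lipschitz constant of $R_{\mu f}$ is attained by a quadratic with curvature $m_f$ or $L_f$. Since $R_{\mu g}$ is nonexpansive and can equal either $I$ or $-I$, the worst-case rate of these dynamics already occurs for $n=1$.
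\end{remark}

\section{Concluding remarks}
\label{sec.conclusion}

For composite problems with a strongly convex smooth term in dimension $n\geq2$, we have determined, up to absolute constant factors, by how much the best worst-case rate of the proximal gradient flow exceeds $1/2$. Every $\mu\geq1/m_f$ attains this order, and time-varying parameters cannot improve it. The rate $1/2$ is thus the limit of condition-independent guarantees, already for nonnegativity constraints in the plane.

The constants in Corollary~\ref{cor.main} are far apart, and we have not tried to optimize them. We do not know the leading constant as $\kappa\to\infty$ in any fixed dimension $n\geq2$. Finally, all rates are measured in the time variable of~\eqref{eq.flow}. For $\mu\geq1/m_f$, the Lipschitz constant of the vector field can be of order $\kappa$ or larger, so these rates do not translate into condition-independent iteration counts for explicit discretizations.

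\appendix

\section{Proof of Lemma~\ref{lem.h}}
\label{sec.app}

As a supremum of affine functions, $h$ is convex. The choice $\alpha=0$ gives $h\geq0$, and $h(0)=0$ is immediate from~\eqref{eq.h}.

We first find a maximizer. If $\inner{p_j}{x}>0$ for some $j$, then $r^{ln}\inner{p_j}{x}-2r^{2(j+ln)}>0$ for large $l$, and so $\varphi(x)>0$. Thus $\varphi(x)=0$ implies $\inner{p_j}{x}\leq0$ for all $j$, and in this case $\alpha=0$ is a maximizer. If $\varphi(x)>0$, consider
\[
\alpha_j(\nu) \;:=\; r^{-2j}\max\{0,\;\inner{p_j}{x}-r^{2j}-\nu\},
\qquad \nu\geq\varphi(x).
\]
These sequences are supported on a common finite set. Their sum is continuous in $\nu$ and vanishes for large $\nu$. At $\nu=\varphi(x)$ the sum is at least one, because an index that attains the supremum defining $\varphi(x)$ has weight one. Choose $\nu\geq\varphi(x)$ such that the sum equals one. The resulting sequence maximizes the Lagrangian of~\eqref{eq.h} with multiplier $\nu$ term by term, so it is a maximizer. In both cases,~\eqref{eq.active} and~\eqref{eq.sum} hold, and $p(x) := \sum_j\alpha_jp_j$ is a subgradient of $h$ at $x$.

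Next, we show that each residue class modulo $n$ contains at most two indices with positive weight. Let $j$ be the smallest such index in its class, and let $s := \inner{p_j}{x}$. By~\eqref{eq.active}, $s>r^{2j}$. Since $r^n\leq1/4$, for every $l\geq2$ we have
\[
\varphi(x) \;\geq\; r^ns-2r^{2j+2n}
\;\geq\; r^n(1-2r^n)\,s
\;\geq\; r^{2n}s
\;\geq\; \inner{p_{j+ln}}{x}.
\]
Hence $\alpha_{j+ln}=0$, again by~\eqref{eq.active}.

Finally, let $\alpha$ and $\hat{\alpha}$ be the maximizers at $x$ and $\hat{x}$. Adding their first-order optimality conditions gives
\begin{equation}
\sum_j r^{2j}(\alpha_j-\hat{\alpha}_j)^2
\;\leq\; \inner{p(x)-p(\hat{x})}{x-\hat{x}}.
\label{eq.vi}
\end{equation}
Let $P$ be the cyclic shift $Pe_j=e_{j+1}$, and let $B := \ell I-\sum_{i=1}^nr^{i-1}P^i$. Then $p_j=r^jBe_j$, and the operator norm of $B$ is at most $\ell+2\leq2\ell$. We can write $p(x)-p(\hat{x})=B\zeta$ with
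\[
\zeta_i \;:=\; \sum_{j\,\equiv\, i \;(\mathrm{mod}\; n)} r^j(\alpha_j-\hat{\alpha}_j),
\qquad i=1,\ldots,n.
\]
Each of these sums has at most four nonzero terms. By the Cauchy-Schwarz inequality and~\eqref{eq.vi},
\[
\norm{p(x)-p(\hat{x})}^2
\;\leq\; 4\ell^2\norm{\zeta}^2
\;\leq\; 16\ell^2\,\inner{p(x)-p(\hat{x})}{x-\hat{x}}.
\]
Thus $p$ is $16\ell^2$-Lipschitz continuous. A convex function with a continuous selection of subgradients is differentiable, so $\nabla h=p$. \qed

\end{document}
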